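\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sinc}{sinc}

\title{\bf Minimax Regression Mode Seeking under an Arbitrary Noise Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The accuracy with which the modes of a regression function can be located depends on the distribution of the noise. In this paper we determine this accuracy for every noise distribution, with no assumption of a density, moments, symmetry or unimodality. For a random design in dimension $d\ge2$ and H\"older smoothness $\beta>2$, let $t$ be the smallest scale at which $nt^{2+d/\beta}I(t)\ge1$, where $I(t)$ is the Fisher information of the noise after convolution with $\mathcal N(0,t^2)$. When the noise distribution is known, the minimax rate is $t^{1-1/\beta}$ for the local modes and the gradient, and $t$ for the function modulo constants, up to logarithmic changes of the sample size. The bounds are uniform over all noise distributions. They reveal polynomial jumps in the rate that two-point arguments cannot detect. We also show that the formula is false for $1<\beta<2$, and for some $\beta>2$ when $d=1$.
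\end{abstract}

\section{Introduction}

The regression mean shift (MS) algorithm of Qiao and Shehu (2021) estimates the local modes of a regression function and groups the inputs by the mode to which they ascend. It is analyzed in the model
\begin{align}\label{model}
Y_i=r(X_i)+\epsilon_i,\quad i=1,\dots,n,
\end{align}
where the $X_i\in\mathbb R^d$ are i.i.d., and the errors are i.i.d.\ with distribution $Q$ and independent of the inputs. A bounded increasing transformation of the responses preserves the modes and their basins, so the analysis asks almost nothing of $Q$. It gives the rate $n^{-2/(d+6)}\sqrt{\log n}$ when $r$ has three derivatives. In their Remark 3.3, Qiao and Shehu raise the question of the minimax rate, and expect it to agree with the rate for density modes. Since the model allows essentially any $Q$, a complete answer must be a function of $Q$. Our goal is to find this function.

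The answer is known for particular families of noise. Under Gaussian noise and smoothness $\beta$, the rates are $n^{-\beta/(2\beta+d)}$ for the function (Stone, 1982) and $n^{-(\beta-1)/(2\beta+d)}$ for the location of an extremum (see Akhavan et al., 2024). Faster rates hold when the noise density has a jump or a power singularity; see Hall and Van Keilegom (2009), Meister and Rei\ss{} (2013), and Jirak et al.\ (2014). Baraud et al.\ (2017) give general upper bounds in Hellinger distance, which become bounds on $r$ when the Hellinger distance between translates of $Q$ behaves like a power of the shift. Adaptation to an unknown noise distribution is studied by Young et al.\ (2026) for local polynomial regression, and by Compton and Schramm (2026) for linear regression.

The closest work on general distributions concerns a single location parameter. Gupta et al.\ (2022) add Gaussian noise to the observations and bound the error of the likelihood estimator through the \emph{smoothed Fisher information}
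\begin{align}\label{fisher}
I(\tau)=\mathcal J(Q*\varphi_\tau),\qquad \mathcal J(q)=\int (q')^2/q,
\end{align}
where $\varphi_\tau$ is the $\mathcal N(0,\tau^2)$ density. We borrow both this quantity and the added noise from them. Compton and Valiant (2025) show that the two-point Hellinger bound for location is nearly attainable for every known unimodal density, but not for every symmetric one. To our knowledge, the minimax rate of nonparametric regression has not been determined for arbitrary noise.

Write $\gamma=d/\beta$, and for $N\geq1$ define
\begin{align}\label{tN}
t_N(Q)=\min\big\{\tau\in\{1,\tfrac12,\tfrac14,\dots\}:\ N\tau^{2+\gamma}I(\tau)\ge1\big\},
\end{align}
with $t_N(Q)=1$ if the set is empty. The function $I$ is nonincreasing and $I(\tau)\le\tau^{-2}$, so $t_N(Q)\ge N^{-1/\gamma}$. We show that this one number determines the rate. There are two difficulties.
\begin{itemize}
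\item[(1)] The function $\tau^{2+\gamma}I(\tau)$ need not be monotone. The noise can be informative at a fine scale and uninformative at coarser scales, and it can be nearly periodic. Thus one cannot simply refine a pilot estimator.
\item[(2)] Smoothing discards information, and a lower bound must show that no estimator can use what was discarded. If $Q$ lives on a lattice, however fine, then almost every translate of $Q$ is singular to $Q$. Comparing two regression functions then gives only the noiseless rate.
\end{itemize}
For (1), we use the fact that a polynomial with large oscillation cannot stay close to the near-periods of the noise. For (2), we give $r$ a random component at every fine scale. A set of observations can evade this randomness only if the inputs nearly solve certain linear equations. Random inputs do this rarely enough when $\beta>2$ and $d\geq2$. Our contributions are as follows.
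\begin{itemize}
\item[1.] For every $Q$ we construct an estimator, ending in an MS iteration, that finds the modes at the rate $t^{1-1/\beta}$ with $t=t_{n/(A\log n)}(Q)$ (Theorem~\ref{upper}).
\item[2.] For every $Q$ we prove the corresponding lower bound with $t=t_{n(\log n)^A}(Q)$ (Theorem~\ref{lower}). This is the main result.
\item[3.] We show that neither the restriction on $\beta$ nor the restriction on $d$ can be dropped (Proposition~\ref{counter}).
\end{itemize}

The estimator is described in Section~\ref{sec:alg} and the bounds are stated in Section~\ref{sec:theory}. Section~\ref{sec:ex} gives examples and Section~\ref{sec:disc} lists what remains open. Section~\ref{sec:proofs} and the appendix contain the proofs.

\section{Smoothed Likelihood Mean Shift Algorithm}\label{sec:alg}

Let $\mathcal X=[0,1]^d$ and $\mathcal R=[\frac18,\frac78]^d$. Let $\beta_-$ be the largest integer strictly below $\beta$. The class $\Sigma=\Sigma(\beta,L)$ consists of the functions on $\mathcal X$ whose partial derivatives of order at most $\beta_-$ are bounded by $L$, those of order $\beta_-$ being $(\beta-\beta_-)$-H\"older with constant $L$. For densities $q_1,q_2$ write $H^2(q_1,q_2)=\int(\sqrt{q_1}-\sqrt{q_2})^2$.

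The algorithm uses $Q$, $\beta$, $L$, a large constant $A$ and a small constant $\kappa$. Put
\[
\tau=t_{n/(A\log n)}(Q),\qquad q=Q*\varphi_\tau,\qquad H_q(u)=H\big(q,q(\cdot-u)\big).
\]
If $\tau=1$, set $\wh g=0$ and go to Step 3.

\paragraph{Step 1: local likelihood.} Divide $\mathcal X$ into equal cubes of side $h\asymp(\kappa\tau)^{1/\beta}$, so that on each cube every function in $\Sigma(\beta,2L)$ is within $\kappa\tau/2$ of its Taylor polynomial of degree $\beta_-$. Rounding the coefficients gives, for each cube $B$, a set $\Pi_B$ of at most $(C/\kappa\tau)^C$ polynomials that approximates every member of $\Sigma$ to within $\kappa\tau$ on $B$. Add independent $\mathcal N(0,\tau^2)$ variables to the responses, call the results $\wt Y_i$, and let
\[
\wh\pi_B\in\arg\max_{\pi\in\Pi_B}\sum_{i:X_i\in B}\log q\big(\wt Y_i-\pi(X_i)\big).
\]

\paragraph{Step 2: alignment.} The fits in different cubes may be offset by different near-periods of $q$. To align them, take
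\[
\wh g\in\arg\min_{g\in\Sigma}\ \max_B\frac1{|B|}\int_BH_q^2\big(g(x)-\wh\pi_B(x)\big)\,dx .
\]
The criterion is continuous and $\Sigma$ is compact in the supremum norm, so a minimizer exists.

\paragraph{Step 3: mean shift.} For $z$ in a regular grid on $\mathcal X$ of mesh $\delta_n$, define
\[
w_z(x)=\frac{\delta_n^d\,(\wh g(z)+L+1)}{(2\pi b_n^2)^{d/2}}\,e^{-\|x-z\|^2/(2b_n^2)},\qquad \wh r(x)=\sum_zw_z(x),
\]
and iterate $x_{j+1}=\sum_zw_z(x_j)z/\wh r(x_j)$. The weights are positive, so the convergence analysis in Lemma 2.1 and Theorem 2.1 of Qiao and Shehu (2021) applies to this iteration.

For $\beta>2$ the second derivatives in $\Sigma$ are equicontinuous. We can therefore choose $b_n$, and then $\delta_n$, so small that the first and second derivatives of $\wh r-\wh g$ are bounded by $n^{-\beta}$ on $\mathcal R$, whatever the data. Let $\wh{\mathcal M}$ be the set of local modes of $\wh r$ in the interior of $\mathcal R$, or the center of $\mathcal R$ if there is none.

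\section{Minimax Analysis of the Mode Estimators}\label{sec:theory}

Write $\osc(u)=\sup_{\mathcal X}u-\inf_{\mathcal X}u$. Let $\mathcal M$ be the set of local modes of $r$ in $\mathcal R$, and let $d_H$ be the Hausdorff distance. We use the following assumptions in model (\ref{model}).

\medskip
Assumption {\bf A1}: The inputs take values in $\mathcal X$ and have a density $f$ with $f_0\le f\le1/f_0$, for a constant $f_0>0$.

Assumption {\bf A2}: $r\in\Sigma(\beta,L)$.

Assumption {\bf A3}: $\mathcal M\neq\emptyset$, and for a constant $\lambda>0$ the following holds. If $x\in\mathcal R$ and $\|\nabla r(x)\|\le\lambda$, then $x$ is at distance at least $\lambda$ from $\partial\mathcal R$, and all eigenvalues of $\nabla^2r(x)$ are at least $\lambda$ in absolute value.
\medskip

Assumption {\bf A3} is a quantitative Morse condition. Let $\mathcal F$ be the class of functions satisfying {\bf A2} and {\bf A3}. There is no assumption on $Q$. All constants depend only on $d,\beta,L,f_0,\lambda$, so $Q$ may change with $n$.

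\subsection{Upper bound}

\begin{theorem}\label{upper}
Let $d\ge1$ and $\beta>2$. There exist positive constants $A,\kappa,C,n_0$ such that the following holds for every distribution $Q$ and all $n\ge n_0$, with $t=t_{n/(A\log n)}(Q)$. Under {\bf A1} and {\bf A2}, with probability at least $1-1/n$,
\[
\osc(\wh g-r)\le Ct,\qquad \sup_{\mathcal X}|\partial^\alpha(\wh g-r)|\le Ct^{1-|\alpha|/\beta}\quad\text{for }|\alpha|=1,2.
\]
If {\bf A3} also holds, then on the same event $d_H(\mathcal M,\wh{\mathcal M})\le Ct^{1-1/\beta}$, and the two sets have the same cardinality when $t\le1/C$.
\end{theorem}

\subsection{Lower bound}

\begin{theorem}\label{lower}
Let $d\ge2$ and $\beta>2$, assume {\bf A1}, and let $\lambda$ be sufficiently small in terms of $d,\beta,L$. There exist positive constants $A,c,n_0$ such that the following holds for every distribution $Q$ and all $n\ge n_0$, with $t=t_{n(\log n)^A}(Q)$. For all estimators $\wt{\mathcal M}$, $\wt v$ and $\wt g$, which may depend on $Q$ and $f$,
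\begin{align}
\sup_{r\in\mathcal F}\PP\big(d_H(\mathcal M,\wt{\mathcal M})\ge ct^{1-1/\beta}\big)&\ge\tfrac13,\label{lbmode}\\
\sup_{r\in\Sigma}\PP\Big(\sup_{\mathcal X}\|\wt v-\nabla r\|\ge ct^{1-1/\beta}\Big)&\ge\tfrac13,\label{lbgrad}\\
\sup_{r\in\Sigma}\PP\Big(\inf_{y\in\mathbb R}\int_{\mathcal X}|\wt g-r-y|\ge ct\Big)&\ge\tfrac13.\label{lbfun}
\end{align}
\end{theorem}

\begin{remark}$\;$\\
a). The two theorems differ by constants and by a logarithmic factor in the sample size. This factor cannot in general be moved outside $t_N(Q)$, because $t_N(Q)$ can drop polynomially when $N$ changes by a constant factor. See Section~\ref{sec:ex}.\\
b). The theorems also give the minimax rate for $r$ modulo constants in every $L_p$ norm, $1\le p\le\infty$. Additive constants affect neither the modes nor their basins.\\
c). For $Q=\mathcal N(0,v^2)$ and $1\le v^2\le n$ we have $t_n(Q)\asymp(v^2/n)^{\beta/(2\beta+d)}$. Hence the error of every mode estimator depends on the magnitude of the noise, including estimators based on a bounded transformation. Compare Remark 3.3b) of Qiao and Shehu (2021).
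\end{remark}

The conditions on $d$ and $\beta$ in Theorem~\ref{lower} reflect a real obstruction. For $0<s\le1$, let $Q^{(s)}$ be the distribution on $s\mathbb Z$ with masses proportional to $\varphi_1$.

\begin{proposition}\label{counter}
Assume {\bf A1}, and suppose that either (a) $d\ge1$ and $1<\beta<2$, or (b) $d=1$ and $2<\beta\le2.1$. There exist $\delta,\delta'>0$ with the following property. For $Q=Q^{(s)}$ with $s=n^{-(\beta+\delta)/d}$, some estimator $\wt g\in\Sigma$ satisfies, for every fixed $A$,
\[
\inf_{r\in\Sigma}\PP\Big(\sup_{\mathcal X}\|\nabla\wt g-\nabla r\|\le n^{-\delta'}\,t_{n(\log n)^A}(Q)^{1-1/\beta}\Big)\to1 .
\]
\end{proposition}

\section{Examples}\label{sec:ex}

\subsection{Fixed noise distributions}

If $\tau^2I(\tau)=\tau^{\alpha+o(1)}$ as $\tau\to0$, then for $d\ge2$ and $\beta>2$ the minimax rate for the modes is
\[
n^{-(\beta-1)/(\alpha\beta+d)+o(1)}.
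\]
Distributions with finite Fisher information, such as the normal and the Cauchy, have $\alpha=2$. For $\beta=3$ this is the rate expected by Qiao and Shehu. The uniform and exponential distributions have $\alpha=1$. The Cantor distribution and every distribution with an atom have $\alpha=0$, which gives the noiseless rate.

\subsection{Lattice noise}\label{sec:lattice}

By Poisson summation, the density of $Q^{(s)}*\varphi_\tau$ at $y$ is proportional to
\[
\varphi_{\sqrt{1+\tau^2}}(y)\sum_{m\in\mathbb Z}\exp\Big(-\frac{2\pi^2m^2\tau^2}{s^2(1+\tau^2)}\Big)\cos\frac{2\pi my}{s(1+\tau^2)}.
\]
For small $s$ it follows that $I(\tau)\asymp1$ when $Cs\sqrt{\log(1/s)}\le\tau\le1$. When $\tau\le cs$ the density consists of separated bumps, and $\tau^2I(\tau)\asymp1$. In between, $\tau^2I(\tau)\le1$. Therefore
\begin{align}\label{lattice}
t_N(Q^{(s)})\asymp
\begin{cases}
N^{-\beta/d},& s\ge CN^{-\beta/d},\\
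N^{-\beta/(2\beta+d)},& s\le N^{-\beta/d}/\log N.
\end{cases}
\end{align}
In both regimes each observation reveals $r(X_i)$ exactly modulo $s$. In the first, this is as good as having no noise. In the second, Theorem~\ref{lower} shows that it is no better than having Gaussian noise, up to logarithms.

\subsection{A few exact responses}

Let $Q=(1-\pi)\mathcal N(0,1)+\pi\delta_0$ with $\pi\le\frac12$, so that an unlabeled fraction $\pi$ of the responses is exact. Here $\tau^2I(\tau)\asymp\tau^2+\pi^2/(\pi+\tau)$ for $\tau\le1$. If $\beta>d$, then
\[
t_N(Q)\asymp
\begin{cases}
(N\pi)^{-\beta/d},&\pi\ge CN^{-\beta/(\beta+d)},\\
N^{-\beta/(2\beta+d)},&\pi\le cN^{-\beta/(\beta+d)}.
\end{cases}
\]
The exact responses are either as useful as if they were labeled, or of no use for the rate. The threshold has the same form as the one found by Arias-Castro et al.\ (2006) for detecting a smooth curve among uniform points.

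\section{Discussions}\label{sec:disc}

We have shown that, for $d\ge2$ and $\beta>2$, the noise affects the minimax rate only through its smoothed Fisher information. Several questions remain. We have not determined the logarithmic factors, the boundary case $\beta=2$, or the rate for arbitrary noise when $d=1$ or $\beta<2$. Our estimator uses $Q$, and Step 2 is a nonconvex search that is not meant as a practical method. The lower bound applies a fortiori when $Q$ is unknown. Its proof uses the randomness of the design and does not cover a regular grid. Finally, we do not claim a minimax rate for the basins of attraction.

\section{Proofs}\label{sec:proofs}

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is sufficiently large. We repeatedly use the convexity of $H^2$ and $\mathcal J$, and the bound $H^2(q,q(\cdot-u))\le u^2\mathcal J(q)/4$. Two standard deterministic facts are proved in the appendix (Lemmas~\ref{holder} and \ref{modes}).

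\subsection{Proof of Theorem~\ref{upper}}

By Lemmas~\ref{holder}(a) and \ref{modes}, it suffices to bound $\osc(\wh g-r)$. Indeed $t\ge n^{-1/\gamma}$, so the error in Step 3 is negligible, and the bound on $d_H$ is trivial if $t>1/C$. The case $\tau=1$ is also trivial. Otherwise put $\Omega=\tau^2I(\tau)\le1$. The minimality in (\ref{tN}) gives
\begin{align}\label{cross}
n\tau^\gamma\Omega\ge A\log n,\qquad I(\tau/2)\le2^{2+\gamma}I(\tau).
\end{align}

\begin{lemma}\label{reg}
For $|u|\le\tau$ we have $\int(q(\cdot-u)-q)^2/q\le Cu^2I(\tau)$. There is a constant $c_0\in(0,1)$ such that $H_q(u)\ge|u|\sqrt{I(\tau)}/4$ for $|u|\le c_0\tau$.
\end{lemma}

\begin{proof}
Write $q=q_1*\varphi_s$ with $q_1=Q*\varphi_{\tau/2}$ and $s=\sqrt3\tau/2$. The Cauchy--Schwarz inequality gives $\int(q_1'*k)^2/q\le I(\tau/2)\int k^2/\varphi_s$ for any kernel $k$. Taking $k=\varphi_s(\cdot-v)$ and using (\ref{cross}), we get $\int q'(\cdot-v)^2/q\le CI(\tau)$ for $|v|\le\tau$. Integration in $v$ proves the first claim.

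Taking $k=\varphi_s'$ gives $\int(q'')^2/q\le CI(\tau)/\tau^2$. The ratios $q'/q$ and $q''/q$ have all moments under $q$, being conditional expectations of polynomials in a normal variable. Hence we may integrate by parts to get $\int(q')^4/q^3=\frac32\int(q')^2q''/q^2$, and so $\int(q')^4/q^3\le\frac94\int(q'')^2/q$. It follows that $\|(\sqrt q)''\|_2\le C\sqrt{I(\tau)}/\tau$. Since $\|(\sqrt q)'\|_2=\sqrt{I(\tau)}/2$, Taylor's formula in $L_2$ proves the second claim.
\end{proof}

{\bf Step 1.} By (\ref{cross}) there are at most $n$ cubes, and $|\Pi_B|\le n^C$. By the Chernoff bound, if $A$ is large in terms of $\kappa$, then with probability at least $1-1/(2n)$ every cube contains at least $c\kappa^\gamma A(\log n)/\Omega$ inputs. Condition on which inputs fall in which cubes. Fix a cube $B$ with $m$ inputs, and put $y=m\kappa^2\Omega\ge c\kappa^{2+\gamma}A\log n$.

Let $\mathcal L(\pi)$ be the likelihood ratio of $\pi$ to $r$ for the data in $B$. Choose $\pi_*\in\Pi_B$ within $\kappa\tau$ of $r$. Lemma~\ref{reg} gives $\E\mathcal L(\pi_*)^{-1}\le e^{C_1y}$, so $\mathcal L(\pi_*)>e^{-(C_1+1)y}$ except with probability $e^{-y}$. On the other hand, if
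\[
\E\big[H_q^2(r(X)-\pi(X))\mid X\in B\big]\ge(C_1+3)\kappa^2\Omega,
\]
then $\E\mathcal L(\pi)^{1/2}\le e^{-(C_1+3)y/2}$, so $\mathcal L(\pi)<e^{-(C_1+1)y}$ except with probability $e^{-y}$. Take a union bound over $\pi$ and $B$, and use {\bf A1}. For large $A$, with probability at least $1-1/n$, the criterion defining $\wh g$ is at most $C\kappa^2\Omega$ at $g=r$. Since $H_q$ is even and subadditive, $\Delta=\wh g-r$ then satisfies
\begin{align}\label{avgH}
\frac1{|B|}\int_BH_q^2(\Delta(x))\,dx\le C\kappa^2\Omega\quad\text{for every }B.
\end{align}
The same bound holds for the Taylor polynomial $P_B$ of $\Delta$ on $B$, because $|P_B-\Delta|\le\kappa\tau$ there.

{\bf Step 2.} For a small constant $\delta\le c_0/32$, let $\mathcal Z=\{u:H_q(u)\le\delta\sqrt\Omega\}$. By subadditivity and Lemma~\ref{reg},
\begin{align}\label{gap}
u,u'\in\mathcal Z\quad\Longrightarrow\quad|u-u'|\le8\delta\tau\ \text{ or }\ |u-u'|>c_0\tau.
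\end{align}
Consequently $\mathcal Z$ fills at most half of any interval of length at least $32\delta\tau$.

Rescale $B$ to the unit cube, and let $v$ be the oscillation of $P_B$ on it. By the equivalence of norms on polynomials modulo constants, there are a coordinate $a$ and a subcube of side $c$ on which $cv\le|\partial_aP_B|\le Cv$. Each segment crossing this subcube in direction $a$ is mapped onto an interval of length at least $cv$. If $v\ge C_2\delta\tau$ for a large $C_2$, at least half of this interval lies outside $\mathcal Z$. Then $P_B\notin\mathcal Z$ on a fraction $c$ of $B$, and the average of $H_q^2(P_B)$ is at least $c\delta^2\Omega$. This contradicts (\ref{avgH}) when $\kappa/\delta$ is small. Thus $v<C_2\delta\tau$. By (\ref{avgH}) again, $P_B$ takes some value in $\mathcal Z$.

It follows that every value of $\Delta$ on $\mathcal X$ is within $C\delta\tau$ of $\mathcal Z$. The range of $\Delta$ is an interval. If its length were at least $c_0\tau/2$, two points of $\mathcal Z$ would be at a distance within $2C\delta\tau$ of $c_0\tau/2$. This contradicts (\ref{gap}) for small $\delta$. Hence $\osc(\Delta)\le\tau$. The constants are chosen in the order $\delta,\kappa,A$. \qed

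\subsection{Proof of Theorem~\ref{lower}}

The proof uses several classical devices: the second moment method for mixtures (Ingster and Suslina, 2003), the Calder\'on--Zygmund decomposition (Stein, 1970), and fractional moments as used for directed polymers (Comets, 2017). Lemma~\ref{jitter} resembles the local nondeterminism argument of Berman (1973), but we integrate over the inputs instead of the random field. A related transition, for recovering a Gaussian free field from its values modulo a constant, is studied by Garban and Sep\'ulveda (2024).

Put $N=n(\log n)^A$. Let $h$ be the largest power of $2$ with $\sigma:=h^\beta\le c_1t_N(Q)$, where $c_1\le4^{-\beta}$ is a small constant, and let $D=h^{-d}$. By (\ref{tN}) and the monotonicity of $I$,
\begin{align}\label{hyp}
I(s)\le C(s\wedge\sigma)^{-2-\gamma}/N\quad\text{for all }s>0.
\end{align}
This is the only property of $Q$ that we use.

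\paragraph{The prior.} A \emph{cube of level} $j\ge0$ is a dyadic subcube of $\mathcal X$ of side $\rho_j=2^{-j}h$. Write $j(B)$ for the level of a cube $B$ and $x_B$ for its center, and put $s_j=\rho_j^\beta$. Let $\psi$ be a smooth even function, equal to $1$ on $[-\frac12,\frac12]^d$ and supported in $(-1,1)^d$, and let $\psi_a(z)=z_a\psi(z)$. Let $\mathcal C$ be the set of the $2^{-d}D$ cubes of level $0$ in $[\frac14,\frac34]^d$. With $\zeta_{B,a}$ independent and uniform on $[-1,1]$, define for $\theta\in\{-1,1\}^{\mathcal C}$
\begin{align*}
V(x)&=\kappa_2\sum_B\sum_{a=1}^d\frac{s_{j(B)}}{(1+j(B))^2}\,\zeta_{B,a}\,\psi_a\Big(\frac{x-x_B}{\rho_{j(B)}}\Big),\\
W_\theta(x)&=\kappa_1\sigma\sum_{B\in\mathcal C}\theta_B\,\psi_1\Big(\frac{2(x-x_B)}h\Big)+V(x),
\end{align*}
where the first sum is over cubes of all levels, and $\kappa_1$ and $\kappa_2/\kappa_1$ are small constants. The supports have bounded overlap at each level. Hence $W_\theta\in\Sigma(\beta,L/2)$, $|W_\theta|\le\sigma$, and
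\begin{align}\label{size}
|\partial^\alpha W_\theta|\le C\kappa_1h^{\beta-|\alpha|},\qquad|\partial^\alpha V|\le C\kappa_2h^{\beta-|\alpha|},\qquad|\alpha|\le2.
\end{align}
Let $\PP_\theta$ be the distribution of the data when $r=W_\theta$, averaged over $V$.

\begin{proposition}\label{key}
If $A$ is large and $c_1$ is small, then every estimator $\wt\theta$ satisfies
\[
2^{-|\mathcal C|}\sum_\theta\PP_\theta\big(\wt\theta_B=\theta_B\text{ for at least }\tfrac35|\mathcal C|\text{ cubes }B\big)\le\tfrac1{10}.
\]
\end{proposition}

The proof needs three lemmas. The first converts (\ref{hyp}) into bounds in the frequency domain. Put $\tau_k=2^{-k}\sigma$ and $e(s)=1\wedge(Ns^\gamma)^{a_0}$, where $a_0=1$ if $\gamma\le1$ and $a_0=(\gamma-1)/(2\gamma)$ if $\gamma>1$. Given a positive density $\bar q$ and a signed measure $M$ on $\mathbb R^m$, let $\|M\|^2=\int(dM/dy)^2/\bar q^{\otimes m}$. We set $\|M\|=\infty$ if $M$ has no density.

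\begin{lemma}\label{decomp}
We can write $Q=Q_0+\sum_{k\ge1}Q_k$, where $Q_0$ is a probability measure, and each $Q_k$, $k\ge1$, has total mass zero and total variation at most $2m_k$, with $\sum_km_k\le1$. If $\gamma>1$, all $m_k$ are zero. Moreover, there are a positive density $\bar q$ and measures $\nu_0,\nu_1,\dots$ on $\mathbb R$ with the following properties.

(i) Let $\eta_0(u)=Q_0(\cdot-u)-\bar q$, and $\eta_k(u)=Q_k(\cdot-u)$ for $k\ge1$. For every random vector $U\in[-\sigma,\sigma]^m$ and all $k_1,\dots,k_m\ge0$,
\[
\Big\|\E\bigotimes_{i=1}^m\eta_{k_i}(U_i)\Big\|^2\le\int\big|\E e^{\mathrm i\omega\cdot U}\big|^2\prod_{i=1}^m\nu_{k_i}(d\omega_i).
\]

(ii) For $0<s\le\sigma$ and $k\ge1$,
\[
Ns^\gamma\nu_0[-\tfrac1s,\tfrac1s]\le Ce(s),\qquad N\tau_k^\gamma m_k\le Ce(\tau_k),\qquad \nu_k[-\tfrac1s,\tfrac1s]\le Cm_k\Big(\frac{\tau_k}s\wedge\frac{\tau_k^2}{s^2}\Big).
\]
\end{lemma}

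\begin{proof}
{\bf Step 1: the reference density.} Let $K$ be the density with characteristic function $(1+\omega^2)^{-(d+1)}$. It is a convolution of Laplace densities, so it is symmetric and unimodal, $\log K$ is $1$-Lipschitz, and $\int e^{|y|/2}K(y)dy<\infty$. Put $K_s=K(\cdot/s)/s$, $q_s=Q*K_s$, $\bar q=q_\sigma$ and $w(s)=1\wedge(Ns^\gamma)^{-1}$. Note that $\log\bar q$ is $\sigma^{-1}$-Lipschitz.

The density $K$ is the mixture of $\mathcal N(0,2v)$ over $v\sim\mathrm{Gamma}(d+1)$, and $d+1>1+\gamma/2$. Convexity and (\ref{hyp}) therefore give $s^2\mathcal J(q_s)\le Cs^{-\gamma}/N$ for $s\le\sigma$. The identity $\frac{1+x}{1+4x}=\frac14+\frac34\cdot\frac1{1+4x}$ shows that $q_{2s}$ is the convolution of $q_s$ with a probability measure of second moment $Cs^2$. Thus $H^2(q_s,q_{2s})\le Cs^2\mathcal J(q_s)$. Summing a geometric series,
\begin{align}\label{hell}
H^2(q_{\tau_k},\bar q)\le Cw(\tau_k).
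\end{align}

{\bf Step 2: the decomposition.} Call an interval $J=[l\tau_k,(l+1)\tau_k)$, $l\in\mathbb Z$, $k\ge0$, \emph{heavy} if $Q(J)>A_0\int_J\bar q$. On any such interval $q_{\tau_k}\ge cQ(J)/\tau_k$. For a large constant $A_0$, a heavy interval therefore satisfies $q_{\tau_k}\ge4\bar q$ on $J$. This forces $k\ge1$ and
\[
\int_J(\sqrt{q_{\tau_k}}-\sqrt{\bar q})^2\ge cQ(J).
\]
Select the maximal heavy intervals. They are disjoint, and each satisfies $Q(J)\le C\int_J\bar q$, since its parent is not heavy. Let $\mu_k$ be the $Q$-mass of the selected intervals of length $\tau_k$. Let $F_k$ be the sum of $Q|_J-Q(J)\,\mathrm{Unif}(J)$ over these intervals. By (\ref{hell}),
\begin{align}\label{mass}
\mu_k\le Cw(\tau_k).
\end{align}
If $\gamma\le1$, set $Q_k=F_k$, $m_k=\mu_k$ and $Q_0=Q-\sum_kF_k$. If $\gamma>1$, set $Q_0=Q$.

{\bf Step 3: proof of (i).} Let $\chi$ be smooth, equal to $1$ on $[-1,2]$ and supported in $(-2,3)$. For $l\in\mathbb Z$ put $\chi_l(y)=\chi(y/\sigma-l)$, $J_l=[(l-2)\sigma,(l+3)\sigma)$ and $\bar q_l=\bar q(l\sigma)$. The Poincar\'e inequality and $\sigma^2\mathcal J(\bar q)\le1$ give
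\begin{align}\label{poincare}
\sum_l\bar q_l^{-1}\int_{J_l}(\bar q-\bar q_l)^2\le C\sigma^2\mathcal J(\bar q)\le Cw(\sigma).
\end{align}
For a family $G=(G_l)$ of signed measures, define
\[
\nu[G]=\sum_l\ \sum_{\omega\in\frac{2\pi}{5\sigma}\mathbb Z}\frac1{\sigma\bar q_l}\Big|\int\chi_l(y)e^{-\mathrm i\omega y}\,G_l(dy)\Big|^2\delta_\omega .
\]
A single measure is regarded as a constant family. For a large constant $C_3$, let $\nu_k=C_3\nu[Q_k]$ for $k\ge1$, and
\[
\nu_0=C_3\,\nu[(Q_0-\bar q_l\,dy)_l]+C_3\,w(\sigma)\,\delta_0 .
\]

Regard $J_l$ as a circle, and let $|u|\le\sigma$. On $[l\sigma,(l+1)\sigma)$, the translate of $G_l$ by $u$ agrees with the rotation of $\chi_lG_l$ by $u$. Therefore, on a product of $m$ such intervals, the expectation of a product of translates agrees with a measure on a torus. The Fourier coefficient of that measure at $\omega$ is $\E e^{-\mathrm i\omega\cdot U}$ times the product of the coefficients of the factors. Parseval's identity on each torus, summed over $l_1,\dots,l_m$, proves (i) when all $k_i\ge1$. In particular, a density exists whenever the right side is finite.

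In general, split each $\eta_0(u)$ on $[l\sigma,(l+1)\sigma)$ into the translate of $Q_0-\bar q_l\,dy$ and the function $\bar q_l-\bar q$. The latter does not depend on $u$, and by (\ref{poincare}) it is accounted for by the added atom of $\nu_0$ at zero. The splitting costs a factor $2$ for each coordinate, which is absorbed in $C_3$.

{\bf Step 4: proof of (ii).} The bound on $m_k$ is (\ref{mass}). For the other two, it suffices by monotonicity to take $s\in\{\tau_1,\tau_2,\dots\}$. Define the seminorm $|G|_s$ by $|G|_s^2=\nu[G]([-\frac1s,\frac1s])$. For a test function $\phi$,
\[
\int\phi\,dG_l=\int\big[(1-s^2\partial^2)^{d+1}\phi\big]\,(G_l*K_s)\,dy.
\]
For $\phi=\chi_le^{-\mathrm i\omega y}$ and $|\omega|\le1/s$, the bracket is $e^{-\mathrm i\omega y}$ times a linear combination, with bounded coefficients, of the bounded functions $s^a\chi_l^{(a)}$, $a\le2d+2$. Bessel's inequality gives
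\begin{align}\label{bessel}
|G|_s^2\le C\sum_l\bar q_l^{-1}\int_{J_l}(G_l*K_s)^2.
\end{align}
We also use the following consequence of the properties of $K$ and $\bar q$, valid since $s\le\sigma/2$. If a positive measure has mass at most $C\int_J\bar q$ on every interval $J=[ls,(l+1)s)$, then its convolution with $K_s$ is at most $C\bar q$.

For $s\le\tau_k$ this gives $|F_k|*K_s\le(\tau_k/s)|F_k|*K_{\tau_k}\le C(\tau_k/s)\bar q$. The left side has integral at most $2\mu_k$, so (\ref{bessel}) yields $|F_k|_s^2\le C\mu_k\tau_k/s$. For $s>\tau_k$, note that the distribution function of $F_k$ vanishes off the selected intervals of length $\tau_k$, and is bounded by $Q(J)$ on each of them. Its squared norm in $L_2(1/\bar q)$ is thus at most $C\tau_k^2\mu_k$. We integrate by parts in the definition of $\nu[F_k]$ and apply Bessel's inequality. The two cases together give
\begin{align}\label{Fk}
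|F_k|_s^2\le C\mu_k\Big(\frac{\tau_k}s\wedge\frac{\tau_k^2}{s^2}\Big).
\end{align}

Next let $Q'=Q-\sum_{\tau_k\ge s}F_k$. This is a probability measure with mass at most $C\int_J\bar q$ on every $J=[ls,(l+1)s)$, so $Q'*K_s\le C\bar q$. By (\ref{mass}) and (\ref{hell}),
\[
\int\frac{(Q'*K_s-\bar q)^2}{\bar q}\le CH^2(Q'*K_s,\bar q)\le C\sum_{\tau_k\ge s}\mu_k+CH^2(q_s,\bar q)\le Cw(s).
\]
With (\ref{bessel}) and (\ref{poincare}), this shows that $|(Q'-\bar q_l\,dy)_l|_s^2\le Cw(s)$.

If $\gamma\le1$, then $Q_0=Q'-\sum_{\tau_k<s}F_k$, and by (\ref{mass}) and (\ref{Fk}),
\[
\sum_{\tau_k<s}|F_k|_s\le C\sum_{\tau_k<s}\frac{\tau_k}s\sqrt{w(\tau_k)}\le C\sqrt{w(s)}.
\]
If $\gamma>1$, then $Q_0=Q'+\sum_{\tau_k\ge s}F_k$. For both $b=1$ and $b=1-a_0$ we have $w(\tau)\le(N\tau^\gamma)^{-b}$ and $b\gamma>1$. Hence
\[
\sum_{\tau_k\ge s}|F_k|_s\le C\sum_{\tau_k\ge s}\sqrt{w(\tau_k)\tau_k/s}\le C(Ns^\gamma)^{-b/2}.
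\]
In either case the bound on $\nu_0$ follows.
\end{proof}

For finitely many points $x_i$ and frequencies $\omega_i$, put
\[
\Phi(x,\omega)=\Big|\E_V\exp\Big(\mathrm i\sum_i\omega_iV(x_i)\Big)\Big|^2 .
\]
The \emph{level of a frequency} $\omega$ is the least $j\ge0$ with $|\omega|\le1/s_j$. For a finite set $\mathcal B$ of cubes, call an enumeration $B_1,\dots,B_m$ \emph{ordered} if the levels satisfy $j_1\ge\dots\ge j_m$. For such an enumeration let $R_i=h\wedge\min_{i'<i}\|x_{B_i}-x_{B_{i'}}\|_\infty$. For a large constant $C_4$, define
\[
\Gamma(\mathcal B)=\min\ \prod_{i=1}^mC_4(1+j_i)^{2d}\Big(1+\frac{R_i}{\rho_{j_i}}\Big)^{-d(\beta-1)},
\]
where the minimum is over ordered enumerations, and $\Gamma(\emptyset)=1$. The next lemma is where the random design enters. Its bound holds for all frequencies of the given levels, so arithmetic relations among them play no role.

\begin{lemma}\label{jitter}
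Let finitely many points $x_i$ be independent, each uniform on some cube, and let $\omega_i$ have the same level as the cube of $x_i$. If $\mathcal B$ is the set of distinct cubes that occur, then $\E\,\Phi(x,\omega)\le\Gamma(\mathcal B)$.
\end{lemma}

\begin{proof}
Fix an ordered enumeration of $\mathcal B$. Choose for each $B_i$ one of its points, relabel it $x_i$, and condition on all other points. With $\sinc y=(\sin y)/y$,
\begin{align}\label{prod}
\Phi(x,\omega)=\prod_B\prod_{a=1}^d\sinc^2\bigg(\frac{\kappa_2s_{j(B)}}{(1+j(B))^2}\sum_{i}\omega_i\psi_a\Big(\frac{x_i-x_B}{\rho_{j(B)}}\Big)\bigg),
\end{align}
where the product is over all cubes and the sum is over all points.

Call $i\le m$ \emph{isolated} if $R_i\ge16\rho_{j_i}$. In that case $j_i\ge1$, so $|\omega_i|\ge c/s_{j_i}$. Let $B_i^*$ be the ancestor of $B_i$ whose side lies in $(R_i/8,R_i/4]$. The functions attached to $B_i^*$ are affine on $B_i$. They vanish at $\ell_\infty$-distance more than $3R_i/8$ from $x_{B_i}$, and hence on $B_1,\dots,B_{i-1}$, which are no larger than $B_i$. In particular, the cubes $B_i^*$ are distinct.

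Keep in (\ref{prod}) only the factors belonging to these cubes, and bound the others by $1$. The factors of $B_i^*$ have the form
\[
\prod_{a=1}^d\sinc^2(u_ix_{i,a}+v_{i,a}),\qquad |u_i|\ge c(1+j_i)^{-2}R_i^{\beta-1}\rho_{j_i}^{-\beta},
\]
where $u_i$ is deterministic and $v_{i,a}$ does not depend on $x_1,\dots,x_i$. Integrate over $x_1$, then $x_2$, and so on. Since $\int\sinc^2=\pi$, each isolated index contributes at most
\[
\Big(\frac{\pi}{|u_i|\rho_{j_i}}\Big)^d\le C(1+j_i)^{2d}\Big(\frac{\rho_{j_i}}{R_i}\Big)^{d(\beta-1)}.
\]
For every other index, the factor in the definition of $\Gamma$ is at least $1$ when $C_4$ is large.
\end{proof}

\begin{lemma}\label{sum}
Fix $p\in(0,1]$ with $p(\beta-1)>1$. There is a constant $C_5$ such that, for $z_j\ge0$ with $\varepsilon:=C_5\sum_j(1+j)^{2d}z_j\le\frac12$,
\[
\sum_{\mathcal B}\Gamma(\mathcal B)^p\prod_{B\in\mathcal B}z_{j(B)}\le e^{2\varepsilon D},
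\]
where the sum is over all finite sets of cubes.
\end{lemma}

\begin{proof}
Given $B_1,\dots,B_{i-1}$, the sum of $(1+R_i/\rho_j)^{-pd(\beta-1)}$ over all $B_i$ of level $j$ is at most $C(D+i-1)$. Indeed, the cubes with $R_i=h$ contribute at most $\rho_j^{-d}(h/\rho_j)^{-d}=D$. The cubes nearest to a given earlier center contribute a bounded amount, because $pd(\beta-1)>d$.

A set with $n_j$ cubes of level $j$ has $\prod_jn_j!$ ordered enumerations. Sum over the last cube first, and then use the multinomial theorem to sum over $(n_j)$. The result is at most
\[
\sum_{m\ge0}\frac{\varepsilon^m}{m!}D(D+1)\cdots(D+m-1)=(1-\varepsilon)^{-D}\le e^{2\varepsilon D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{key}]
If $\gamma>1$, take $p=1$. If $\gamma\le1$, fix $p$ with
\[
\max\Big\{\frac\gamma2,\frac1{\beta-1}\Big\}<p<\gamma.
\]
This is possible because $\gamma(\beta-1)=d(1-1/\beta)>1$ for $d\ge2$ and $\beta>2$. In both cases $p(\beta-1)>1$. Let $\PP_0$ be the distribution under which the responses are i.i.d.\ with density $\bar q$ and independent of the inputs. Fix $\theta$, write $W=W_\theta$, and omit all $k\geq1$ with $m_k=0$.

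{\bf Step 1: splitting the mixture.} Given the inputs, the distribution of the responses under $\PP_\theta$ is $\sum_{T,\mathbf k}M_{T,\mathbf k}$. Here $T\subset\{1,\dots,n\}$, $\mathbf k=(k_i)_{i\in T}$ has positive entries, and
\[
M_{T,\mathbf k}=\E_V\Big[\bigotimes_{i\in T}Q_{k_i}(\cdot-W(X_i))\otimes\bigotimes_{i\notin T}Q_0(\cdot-W(X_i))\Big].
\]
The total variation of $M_{T,\mathbf k}$ is at most $a_{T,\mathbf k}=\prod_{i\in T}2m_{k_i}$, so the series converges in total variation. Let $\pi_0=2$ and $\pi_k=4k^2$, so that $\sum_{k\geq0}1/\pi_k\le1$. With $k_i=0$ for $i\notin T$, define
\[
b_{T,\mathbf k}(X_T)=\sum_{S\subset T^c}\E\bigg[\int\Phi(X_{T\cup S},\omega)\prod_{i\in T\cup S}\pi_{k_i}\nu_{k_i}(d\omega_i)\ \Big|\ X_T\bigg],
\qquad
Z=\sum_{T,\mathbf k}\E\big[a_{T,\mathbf k}^{1-p}\,b_{T,\mathbf k}^p\big].
\]
For $\Lambda>0$, let $M'$ be the sum of the $M_{T,\mathbf k}$ with $b_{T,\mathbf k}>\Lambda a_{T,\mathbf k}$, and let $M''$ be the sum of the others. The expected total variation of $M'$ is at most $\Lambda^{-p}Z$.

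In each term of $M''$, write $Q_0(\cdot-u)=\bar q+\eta_0(u)$ and expand, with $S$ denoting the coordinates where $\eta_0$ is chosen. Every $\eta_k(u)$ has total mass zero. Hence, given the inputs, terms with different sets $T\cup S$ are orthogonal for $\|\cdot\|$. To the terms with the same $T\cup S$, apply the Cauchy--Schwarz inequality with weights $\prod_i1/\pi_{k_i}$, followed by Lemma~\ref{decomp}(i). Since $W-V$ is deterministic, we obtain
\[
\E\|M''\|^2\le\sum_{T,\mathbf k}\E\big[b_{T,\mathbf k}\mathbf 1(b_{T,\mathbf k}\le\Lambda a_{T,\mathbf k})\big]\le\Lambda^{1-p}Z.
\]
All terms used here have finite norm almost surely, and the bound passes from finite partial sums to their limit by lower semicontinuity. Thus every event $\mathcal A$ satisfies
\begin{align}\label{contig}
\PP_\theta(\mathcal A)\le\Lambda^{-p}Z+\big(\Lambda^{1-p}Z\,\PP_0(\mathcal A)\big)^{1/2}.
\end{align}

{\bf Step 2: reduction to sets of cubes.} Let $n_1=n/f_0$, and let $v_{k,j}$ be the $\nu_k$-mass of the frequencies of level $j$. Define
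\[
y_j=2n_1\rho_j^dv_{0,j},\qquad \alpha_j=n_1\rho_j^d\sum_{k\ge1}(2m_k)^{1-p}(\pi_kv_{k,j})^p.
\]
For nonnegative symmetric integrands, summing over index sets of size $m$ and averaging over their inputs gives at most $n_1^m/m!$ times the Lebesgue integral over $\mathcal X^m$. Apply this to $S$. Classify each frequency by its level, and each point of $S$ by the cube of that level which contains it. This gives
\begin{align}\label{bexp}
b_{T,\mathbf k}(x_T)\le\sum_{(j_i)_{i\in T}}\ \sum_{(n_B)}\ \prod_{i\in T}\pi_{k_i}v_{k_i,j_i}\ \prod_B\frac{y_{j(B)}^{n_B}}{n_B!}\ \Psi(x_T).
\end{align}
Here $(n_B)$ ranges over finitely supported families of nonnegative integers. The function $\Psi$, which depends on all these indices, is an average of $\Phi$: besides $x_T$ there are $n_B$ independent uniform points in each cube $B$, and each frequency is drawn from its measure $\nu_k$, restricted to its level and normalized.

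Since $p\le1$, the $p$th power of the sum in (\ref{bexp}) is at most the sum of the $p$th powers. In each resulting term, split the integral over $x_i$, $i\in T$, into cubes $B_i$ of level $j_i$. Jensen's inequality and Lemma~\ref{jitter} give
\[
\int_{\prod_iB_i}\Psi(x_T)^p\,dx_T\le\Gamma(\mathcal B)^p\prod_{i\in T}\rho_{j_i}^d,\qquad\mathcal B=\{B_i:i\in T\}\cup\{B:n_B>0\}.
\]
Now sum over $T$ and $\mathbf k$. A cube of level $j$ that is assigned $n'$ points of $T$ and $n''$ points of $S$ carries weight at most $(\alpha_j^{n'}/n'!)\,y_j^{pn''}$. It belongs to $\mathcal B$ exactly when $(n',n'')\ne(0,0)$. Provided all $y_j<1$, we conclude that
\begin{align}\label{Zbound}
Z\le\sum_{\mathcal B}\Gamma(\mathcal B)^p\prod_{B\in\mathcal B}z_{j(B)},\qquad z_j=\frac{e^{\alpha_j}}{1-y_j^p}-1.
\end{align}

{\bf Step 3: the weights are small.} Since $\rho_j^d=s_j^\gamma$, Lemma~\ref{decomp}(ii) gives $y_j\le C(n/N)e(s_j)$. If $\gamma>1$, then $\alpha_j=0$. Otherwise
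\[
\alpha_j\le C\frac nN\sum_{k\ge1}k^2e(\tau_k)\min\Big\{\Big(\frac{s_j}{\tau_k}\Big)^{\gamma-p},\Big(\frac{\tau_k}{s_j}\Big)^{2p-\gamma}\Big\}.
\]
Both exponents are positive, so the minimum decays geometrically in $|\beta j-k|$. The sequences $e(s_j)$ and $e(\tau_k)$ are at most $1$, and decay geometrically once the index exceeds $C\log n$. Therefore
\[
\sum_j(1+j)^{2d}(\alpha_j+y_j^p)\le C(n/N)^p(\log n)^{2d+3}.
\]
Take $A>(2d+3)/p$, so that the right side tends to zero. Then $z_j\le C(\alpha_j+y_j^p)$. By (\ref{Zbound}) and Lemma~\ref{sum}, $Z\le e^{2\varepsilon D}$, where $\varepsilon\to0$ uniformly in $Q$.

{\bf Step 4.} Let $\mathcal A_\theta$ be the event in the proposition. Since $\PP_0$ does not depend on $\theta$, Hoeffding's inequality shows that the average of $\PP_0(\mathcal A_\theta)$ over $\theta$ is at most $e^{-|\mathcal C|/50}$. Take $\Lambda=(20e^{2\varepsilon D})^{1/p}$ in (\ref{contig}). By Jensen's inequality, the average of $\PP_\theta(\mathcal A_\theta)$ is at most
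\[
\frac1{20}+C\exp\Big(\frac{\varepsilon D}p-\frac{2^{-d}D}{100}\Big).
\]
As $D\ge c_1^{-\gamma}$, this is at most $1/10$ when $c_1$ is small and $n$ is large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Let $\theta$ be uniform. By Proposition~\ref{key}, with probability at least $0.9$ any $\wt\theta$ is wrong on at least $\frac25$ of the cubes. In particular, $\PP(\wt\theta_B\ne\theta_B)\ge0.36$ for some $B\in\mathcal C$. By (\ref{size}),
\begin{align}\label{slope}
\theta_B\,\partial_1W_\theta(x)\ge\kappa_1h^{\beta-1}\quad\text{whenever }\|x-x_B\|\le h/4.
\end{align}
Since $h^\beta\asymp t$, taking $\wt\theta_B$ to be the sign of the first coordinate of $\wt v(x_B)$ proves (\ref{lbgrad}).

For (\ref{lbfun}), let $\wt\theta_B$ be the sign of $\int\wt g(x)\psi_1(2(x-x_B)/h)\,dx$. With $W_\theta$ in place of $\wt g$, this integral has sign $\theta_B$ and absolute value at least $c\sigma h^d$. As $\psi_1$ is odd, a wrong sign forces $\int_B|\wt g-W_\theta-y|\ge c\sigma h^d$ for every constant $y$. Summing over the wrong cubes proves (\ref{lbfun}).

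For (\ref{lbmode}), let $r_B(x)=-\kappa_0\|x-x_B\|^2/2$, where $\kappa_0\le1$ is a constant such that $r_B\in\Sigma(\beta,L/2)$. Let $\lambda\le\kappa_0/32$, and take $\kappa_1/\kappa_0$ small. By (\ref{size}), $r_B+W_\theta$ is strongly concave and belongs to $\mathcal F$. Its mode $x_*$ solves $x_*=x_B+\nabla W_\theta(x_*)/\kappa_0$ and lies within $h/4$ of $x_B$. By (\ref{slope}),
\[
\theta_B(x_*-x_B)_1\ge\kappa_1h^{\beta-1}/\kappa_0 .
\]
For each $B$, apply $\wt{\mathcal M}$ to the data $(X_i,Y_i+r_B(X_i))$, whose regression function is $r_B+W_\theta$. Let $\wt\theta_B$ be the sign of $\sup\{(x-x_B)_1:x\in\wt{\mathcal M}\}$. A wrong sign forces $d_H(\{x_*\},\wt{\mathcal M})\ge\kappa_1h^{\beta-1}/\kappa_0$, which proves (\ref{lbmode}).
\end{proof}

\subsection{Proof of Proposition~\ref{counter}}

\begin{proof}
Let $\wt g$ be any member of $\Sigma$ with $Y_i-\wt g(X_i)\in s\mathbb Z$ for all $i$. Then $\Delta=\wt g-r\in\Sigma(\beta,2L)$ takes values in $s\mathbb Z$ at the inputs. Put $v=\sup\|\nabla\Delta\|$. By (\ref{lattice}), it suffices to show that $v\le Ch_0^{\beta-1}$ with probability tending to one, for some $h_0\asymp n^{-b}$ with $b>1/(2\beta+d)$. By {\bf A1}, we can couple the inputs so that, with probability tending to one, they contain a Poisson process of intensity $f_0n/2$.

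(a) Let $x=\beta/(2\beta+d)$, $b=(1-x)/d$ and $\delta=x(2-\beta)/2$, and take $h_0$ dyadic. By Lemma~\ref{holder}(b), there are constants $\kappa,C_1>0$ with the following property. If every dyadic cube of side $h$ contains, for each coordinate $a$, a point where $|\partial_a\Delta|\le\kappa v$, then $v\le C_1h^{\beta-1}$.

Suppose that $v>C_1h_0^{\beta-1}$. Then $C_1h^{\beta-1}<v\le Ch^{\beta-1}$ for some dyadic $h\in[h_0,1]$. Divide each cube of side $h$ into subcubes of side $\rho$, a small constant multiple of $sh^{1-\beta}$. Note that $\rho=o(n^{-1/d})$. The values of $\Delta$ at two inputs in the same subcube differ by less than $s$, so they are equal. If the segment between these inputs is within angle $\kappa$ of axis $a$, Rolle's theorem gives a point where $|\partial_a\Delta|\le\kappa v$.

The subcubes contain such a pair independently, each with probability at least $c(n\rho^d)^2$. The expected number of successes in a cube of side $h$ is at least
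\[
cn^2\rho^dh^d\ge cn^2s^dh_0^{d(2-\beta)}\ge cn^{\delta}.
\]
By a union bound, such pairs exist for all dyadic $h\in[h_0,1]$, all cubes and all axes, with probability tending to one. On this event $v\le C_1h^{\beta-1}$, a contradiction.

(b) Divide $[0,1]$ into intervals of length $\rho$, a small constant multiple of $s^{2/3}$. Note that $n\rho\to0$. Suppose an interval contains exactly three Poisson points $x<x+u<x+u'$. Write $\Delta(x+u)-\Delta(x)=ks$ and $\Delta(x+u')-\Delta(x)=k's$, with $k,k'\in\mathbb Z$. The bounds on $\Delta'$ and $\Delta''$ give
\[
|k|\vee|k'|\le2L\rho/s,\qquad|ku'-k'u|\le2L\rho^3/s.
\]
The density of $(u,u')$ is at most $C/\rho^2$. For each of the $8m$ integer pairs with $|k|\vee|k'|=m\geq1$, the second inequality has probability at most $C\rho^2/(sm)$. So the probability that any nonzero integer pair satisfies both inequalities is at most $C\rho^3/s^2\le\frac12$. If none does, then $k=0$, and $\Delta'$ vanishes in the interval.

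Thus the intervals independently force a zero of $\Delta'$, each with probability at least $c(n\rho)^3$. Take $b=3-4\beta/3-2\delta$, so that $n^3\rho^2h_0\ge cn^{2\delta/3}$. With probability tending to one, every interval of a grid of side $h_0$ contains a zero of $\Delta'$. Lemma~\ref{holder}(b) then gives $v\le Ch_0^{\beta-1}$. For $2<\beta\le2.1$ we have $3-4\beta/3>1/(2\beta+1)$, so $b>1/(2\beta+1)$ when $\delta$ is small.
\end{proof}

\section{Appendix}

The following facts are standard. Versions of the second appear in Azizyan et al.\ (2015, Lemma 2) and Qiao and Shehu (2021, Lemma 3.2). We give proofs because we need uniform constants.

\begin{lemma}\label{holder}
Let $b>0$ and $u\in\Sigma(b,2L)$.
(a) If $\osc(u)\le t$, then $\sup|\partial^\alpha u|\le Ct^{1-|\alpha|/b}$ for $1\le|\alpha|<b$.
(b) If every cube of a regular grid of side $h$ contains a point where $|u|\le t$, then $\sup|u|\le C(t+h^b)$.
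\end{lemma}

\begin{proof}
(a) We may assume $t\le1$. On a cube of side $t^{1/b}$, the function $u$ is within $Ct$ of its Taylor polynomial at any given point of the cube. This polynomial has oscillation at most $Ct$ there, and the equivalence of norms bounds its coefficients.

(b) Consider a block of $M^d$ grid cubes, with one such point in each cube. If $M$ is a large constant, Markov's polynomial inequality shows that the supremum on the block of the absolute value of a polynomial of degree less than $b$ is at most twice its maximum over these points. Apply this to a Taylor polynomial of $u$. If $Mh>1$, the claim is trivial.
\end{proof}

\begin{lemma}\label{modes}
Let $\beta>2$ and $r\in\mathcal F$. There is a constant $c>0$ such that, if $u$ is twice continuously differentiable and the first and second derivatives of $u-r$ are bounded by $c$ on $\mathcal R$, then the local modes of $u$ and $r$ in $\mathcal R$ correspond one to one. Corresponding modes are at distance at most $(2/\lambda)\sup_{\mathcal R}\|\nabla u-\nabla r\|$.
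\end{lemma}

\begin{proof}
Let $x\in\mathcal R$ satisfy $\|\nabla r(x)\|\le\lambda$, and put $G=\nabla^2r(x)$. By equicontinuity, there is a constant $\delta\le\lambda$ such that both Hessians are within $\lambda/2$ of $G$ on the ball of radius $\delta$ about $x$. For $g\in\{r,u\}$, the map $z\mapsto z-G^{-1}\nabla g(z)$ is $\frac12$-Lipschitz on this ball, and maps it into itself if $\|\nabla g(x)\|\le\lambda\delta/2$. In that case $g$ has exactly one critical point in the ball. It lies within $2\|\nabla g(x)\|/\lambda$ of $x$, and its Hessian has the signature of $G$. Apply this with $x$ a critical point of $r$, and then with $x$ a critical point of $u$.
\end{proof}

\end{document}
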